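# On the Existence of a Merit Function for the Iterative Linear Exponential Quadratic Gaussian Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative linear exponential quadratic Gaussian algorithm is commonly run as a descent method. We ask for which systems it descends on any function at all. Consider smooth dynamics whose final state has a Jacobian of rank at least two somewhere. We prove that the regularized algorithm has a merit function for all convex quadratic control and final-state costs if and only if the final state is affine in the controls. For generic dynamics with at least three states and two control variables, we also construct costs with an arbitrarily small risk level, and an open set of starting points, for which no choice of damping or regularization brings the iterates to a fixed point.

## Introduction

The iterative linear exponential quadratic Gaussian algorithm (ILEQG) treats a nonlinear risk-sensitive control problem by solving a sequence of linear ones. Roulet et al. (2020) introduced a proximal variant, RegILEQG, and showed that both methods move along a *truncated* gradient of a surrogate cost. Under a sufficient decrease condition, they proved that RegILEQG reaches stationarity for the surrogate up to a constant error.

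This error could mean that the algorithm minimizes some other function exactly. We therefore ask: (i) for which systems is there a function that RegILEQG decreases? (ii) when there is none, can the step-sizes still force convergence? We work with smooth dynamics, noise in the controls, and convex quadratic costs on the controls and the final state.

Theorem 2.2 answers the first question whenever the final state has a Jacobian of rank at least two at some point. Either the final state is affine in the controls, or there are strongly convex costs for which small RegILEQG steps admit no continuous merit function. Theorem 2.4 answers the second question negatively for an open and dense set of dynamics with at least three states and two control variables. It covers both algorithms, all proximal step-sizes, all damping factors in $(0,1]$, and arbitrarily small risk levels.

Section 3 treats a class of mechanical systems containing the pendulum. It also gives a counterexample to the claim in Roulet et al. (2020) that some constant step-size always satisfies their sufficient decrease condition.

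**Related work.** The linear theory is due to Jacobson (1973) and Whittle (1981), and an iterative version appears in Farshidian and Buchli (2015). In the noiseless case, iterative linearization is a Gauss–Newton method on the cost, with the guarantees of Roulet et al. (2019, 2025). For ILEQG, the only convergence analysis we know is that of Roulet et al. (2020). Hammoud et al. (2021) use a Gaussian approximation of the cost in a line-search. Jordana et al. (2022) obtain a merit function by passing to a deterministic game and applying Newton's method.

It is known in other settings that dropping derivatives can destroy a gradient structure. Examples are quasi-score equations (McCullagh and Nelder, 1989, Ch. 9) and stop-gradient training (Shen et al., 2026). Zero-order robust control drops similar terms and converges locally for small uncertainty (Zanelli et al., 2021). Cycles and Hopf bifurcations occur for policy gradients in linear quadratic games (Mazumdar et al., 2020; arXiv:2612.18251). Our results differ from such examples in that the nonlinear system is given and only the costs are chosen. The tools are classical: the Hopf normal form, the rigidity of entire solutions of the eikonal equation (see Caffarelli and Crandall, 2010), and the exit argument of Ważewski (1947).

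Proofs are in the Appendix.

## 1 Risk-sensitive control

**Problem formulation.** States $x_t\in\mathbb R^d$ and controls $u_t\in\mathbb R^p$ obey
$$x_0=\hat x_0,\qquad x_{t+1}=\phi_t(x_t,u_t+w_t),\qquad t=0,\dots,\tau-1,$$
where the $\phi_t$ are $C^\infty$ and the $w_t\sim\mathcal N(0,\sigma^2I)$ are independent. Let $n=\tau p$. For a command $u\in\mathbb R^n$, let $x(u)\in\mathbb R^d$ be the noiseless final state, and set
$$X(u)=\nabla x(u)\in\mathbb R^{n\times d},\qquad W(u)=X(u)^\top X(u).$$
Thus $W$ is the controllability Gramian of the linearized system.

A *cost pair* $(h,g)$ consists of a quadratic $h$ on $\mathbb R^d$ with Hessian $H\succeq0$ and a quadratic $g(u)=\sum_tg_t(u_t)$ with Hessian $G\succ0$. Both may have linear terms. For $\theta>0$, the risk-sensitive objective is
$$f_\theta(u)=\frac1\theta\log\mathbb E\exp\big(\theta h(x(u+w))\big)+g(u).$$
We fix $\kappa=\theta\sigma^2>0$ and call $\kappa\|H\|$ the *risk level*.

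**Iterative linearized algorithms.** Let $K=XHX^\top$. The linearized problem is well posed on
$$\mathcal D=\{u:\kappa K(u)\prec I\}.$$
If $x$ is $\ell$-Lipschitz and $\kappa\|H\|\ell^2<1$, then $\mathcal D=\mathbb R^n$. On $\mathcal D$, define
$$F(u)=\nabla g(u)+(I-\kappa K)^{-1}X\nabla h(x(u)),\qquad R(u)=(I-\kappa K)^{-1}K. \tag{1}$$
The field $F$ is the truncated gradient of the surrogate objective. By Proposition 2.3 of Roulet et al. (2020), both algorithms iterate maps of the form
$$T_{\alpha,\gamma}(u)=u-\alpha\big(G+\gamma^{-1}I+R(u)\big)^{-1}F(u),\qquad \alpha\in(0,1],\quad\gamma\in(0,\infty]. \tag{2}$$
ILEQG with damping $\alpha$ is $T_{\alpha,\infty}$. RegILEQG with step-size $\gamma$ is $T_\gamma:=T_{1,\gamma}$. In all cases, the fixed points are the zeros of $F$.

At $\kappa=0$, the field $F$ would be the gradient of $g+h\circ x$ for every system. We study what remains of this property when $\kappa>0$.

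## 2 Merit functions for iterative linearized control

### 2.1 Characterization

We use a weak notion of objective, which need not be differentiable or related to $f_\theta$.

**Definition 2.1.** A continuous $\Phi:\mathcal D\to\mathbb R$ is a *merit function* if, on each compact subset of $\mathcal D$ containing no zero of $F$, we have $\Phi\circ T_\gamma<\Phi$ for all sufficiently small $\gamma$.

A compact set $\mathcal S\subset\mathcal D$ containing no zero of $F$ is

1. a *trap* if there is $\gamma_0>0$ such that, for every sequence $\gamma_k\in(0,\gamma_0]$, some sequence $u^{(k+1)}=T_{\gamma_k}(u^{(k)})$ stays in $\mathcal S$;
2. a *stable trap* if it has nonempty interior and $T_\gamma(\mathcal S)\subset\mathcal S$ for all small $\gamma$;
3. a *total trap* if it has nonempty interior and $T_{\alpha,\gamma}(\mathcal S)\subset\mathcal S$ for all $\alpha\in(0,1]$ and $\gamma\in(0,\infty]$.

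Along a trapped sequence, $\|F\|$ is bounded away from zero. With a constant step-size, so are the increments, and the sequence does not converge.

**Theorem 2.2.** *Suppose that $X(u)$ has rank at least two for some $u$. The following are equivalent.*

*(i) The map $x$ is affine.*

*(ii) For every cost pair, $F$ is a gradient on $\mathcal D$.*

*(iii) Every cost pair has a merit function.*

*(iv) No cost pair has a trap.*

*If $x$ is not affine, the pair with a trap can be chosen with $H\succ0$ and $G$ diagonal.*

The rank condition holds if $d\ge2$ and the linearization along one trajectory is controllable. It cannot be dropped: if $x$ depends only on one linear form $e^\top u$, then $F-\nabla g$ is a function of $e^\top u$ times $e$, and hence a gradient. A bounded system that satisfies the rank condition is never affine, so it always has a cost pair with a trap.

The mechanism is visible for $h(\xi)=\frac12(\xi-\xi^*)^\top H(\xi-\xi^*)$ with $H\succ0$, where
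$$F=\nabla g+X(H^{-1}-\kappa W)^{-1}(x-\xi^*).$$
The second term has the form of a quasi-score, with a weight that varies through the Gramian. We show that any variation of $W$ at a point of rank at least two can be turned into a Hopf bifurcation. Only affine maps have no such variation.

### 2.2 Arbitrary step-sizes

The traps built for Theorem 2.2 lie near the boundary of $\mathcal D$, concern small steps, and may be unstable. For generic systems, all three restrictions can be removed.

**Assumption 2.3.** There are a command $u^\circ$ and two coordinates, labeled $1$ and $2$, such that the following hold at $u^\circ$.

1. The vectors $\partial_{11}x,\partial_{12}x,\partial_{22}x$ are linearly independent. Let $b$ be the vector in their span with $b^\top\partial_{11}x=b^\top\partial_{22}x=-1$ and $b^\top\partial_{12}x=0$.
2. For $a=\partial_1x$, we have $(a^\top\partial_1x)(a^\top\partial_2W\,b)\ne(a^\top\partial_2x)(a^\top\partial_1W\,b)$.
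3. Write the cubic Taylor term of $b^\top x$ in the two coordinates as
$$C(y)=-\operatorname{Re}\big(Pw^2\bar w+Q\bar w^3/3\big),\qquad w=y_1+\mathrm iy_2.$$
Then $PQ+\bar P^2\ne0$.

**Theorem 2.4.** *Under Assumption 2.3, there are cost pairs with $H\succ0$, $G$ diagonal and arbitrarily small risk level that have a total trap.*

Because one set is invariant under all the maps (2), the conclusion covers line-searches and all other adaptive choices of $(\alpha,\gamma)$. If the dynamics meet the boundedness and regularity requirements of Roulet et al. (2020, Assumption 2.4), these problems satisfy that assumption in full once the risk level is small.

The next proposition shows that Assumption 2.3 is generic at every horizon.

**Proposition 2.5.** *Let $d\ge3$ and $\tau p\ge2$. Assumption 2.3 is preserved by $C^3$-small perturbations of the dynamics. Any smooth dynamics can be made to satisfy it by a compactly supported perturbation that is arbitrarily small in any given $C^k$ norm.*

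## 3 Examples

### 3.1 Mechanical systems

Consider positions and velocities $q_t,v_t\in\mathbb R^p$, with $x_t=(q_t;v_t)$ and
$$q_{t+1}=q_t+\delta v_t,\qquad v_{t+1}=v_t+\delta\big(f(q_t)-\mu v_t+u_t\big). \tag{3}$$
In this class, stable traps at small risk levels need no genericity assumption.

**Theorem 3.1.** *Let $f$ be smooth, Lipschitz and not affine. Suppose that $\tau\ge3$, $\delta>0$, $0\le\delta\mu\le1$ and $\delta^2\operatorname{Lip}(f)<1$. Then there are cost pairs with $H\succ0$, $G$ diagonal, $\mathcal D=\mathbb R^n$ and arbitrarily small risk level that have a stable trap.*

This includes the pendulum of Roulet et al. (2020), for which $\delta=0.05$ and $\mu=0.01$. The failure does not require a nonconvex objective. For the pendulum with $\tau=3$, a variant with $H$ of rank one has a stable trap although $f_\theta$ is strongly convex (Appendix D.1).

### 3.2 Failure from every nonzero command

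Take $\tau=1$, $p=2$ and $d=3$, and identify $\mathbb R^2$ with $\mathbb C$. Let
$$x(u)=\big(u\,e^{-(1-\mathrm i)|u|^2/2};\ 2e^{-|u|^2/2}\big),\qquad h=\tfrac12\|\cdot\|^2,\qquad g=\tfrac12\|\cdot\|^2. \tag{4}$$
The map $x$ and all its derivatives are bounded. Let $\ell$ be its Lipschitz constant.

**Proposition 3.2.** *In problem (4), suppose that $0<\kappa\ell^2<1$. For every $u^{(0)}\ne0$ and all sequences $\alpha_k\in(0,1]$ and $\gamma_k\in(0,\infty]$, the iterates of (2) are bounded and satisfy $\inf_k\|F(u^{(k)})\|>0$.*

**Sufficient decrease.** Problem (4) satisfies Assumption 2.4 of Roulet et al. (2020), and its surrogate objective has compact sublevel sets. If their sufficient decrease condition held throughout a run with a constant step-size, the proof of their Theorem 2.5 would give $F(u^{(k)})\to0$. So no such step-size exists for $u^{(0)}\ne0$, contrary to the last proposition of their Appendix D.

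The gap is in their preceding bound on the model error, where two terms estimated by multiples of $\|\bar v\|$ are then counted as multiples of $\|\bar v\|^2$. Their Theorem 2.5 assumes the decrease condition and is not contradicted.

## 4 Conclusion

Under a rank condition, RegILEQG has a merit function for all cost pairs exactly when the final state is affine in the controls. For generic systems with $d\ge3$ and $\tau p\ge2$, there are costs for which neither damping nor regularization restores convergence.

These are worst-case statements about the costs. The general constructions penalize all but two control coordinates heavily, and their traps may be small. We do not know whether the trap in Theorem 2.2 can have an arbitrarily small risk level for every non-affine Lipschitz system satisfying the rank condition.

## A Notations

Gradients of vector-valued maps are transposed Jacobians, norms are Euclidean or spectral, and $e_i$ is a canonical basis vector.

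Once two coordinates of the command are selected, we list them first and split $F=(F';F'')\in\mathbb R^2\times\mathbb R^{n-2}$. The *planar field at $u^\circ$* is $y\mapsto F'(u^\circ+(y;0))$.

Replacing $(h,g,\kappa,\gamma)$ by $(\kappa h,\kappa g,1,\gamma/\kappa)$ preserves the iteration and the risk level. We therefore take $\kappa=1$, except in Appendix D.2.

## B Planar reduction

### B.1 Costs of rank one

Fix $u^\circ\in\mathbb R^n$, vectors $a,b\in\mathbb R^d$, a scalar $\eta>0$ and a diagonal $G\succeq0$. Set
$$\psi=a^\top x,\qquad\varphi=b^\top x,\qquad m=\psi+\nabla\psi^\top\nabla\varphi=\psi+a^\top Wb,$$
and choose
$$h(\xi)=\tfrac\eta2\big(a^\top\xi-m(u^\circ)\big)^2+b^\top\xi,\qquad\nabla g(u)=G(u-u^\circ)-\nabla\varphi(u^\circ).$$
Then $K=\eta\nabla\psi\nabla\psi^\top$, and the Sherman–Morrison formula turns (1) into
$$F(u)=G(u-u^\circ)+\nabla\varphi(u)-\nabla\varphi(u^\circ)+\frac{m(u)-m(u^\circ)}{\eta^{-1}-\|\nabla\psi(u)\|^2}\,\nabla\psi(u). \tag{5}$$
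The set $\mathcal D$ is where the denominator is positive.

### B.2 Rings

A *ring* of a planar field $E$ is a compact annulus $\mathcal A$ with smooth boundary, containing no zero of $E$, of one of two kinds. It is *attracting* if $-E$ points strictly inward on all of $\partial\mathcal A$, and *repelling* if $-E$ points strictly outward on all of $\partial\mathcal A$. Rings persist under changes of coordinates, positive rescalings of $E$, and uniformly small perturbations of $E$.

We use the Hopf normal form (Kuznetsov, 2004, Section 3.5). Consider a smooth family $\dot y=-E_\varrho(y)$ with an equilibrium at $0$ whose eigenvalues are $\varrho\pm\mathrm i\omega(\varrho)$. Suppose that at $\varrho=0$, in a complex linear coordinate,
$$\dot w=\mathrm i\omega w+Aw^2+Bw\bar w+Dw^2\bar w+\text{other nonlinear monomials},\qquad\omega\ne0.$$
Then, in suitable smooth polar coordinates,
$$\dot r=\varrho r+l(\varrho)r^3+O(r^4),\qquad\dot\vartheta=\omega(\varrho)+O(r^2),$$
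where
$$l(0)=\operatorname{Re}D-\operatorname{Im}(AB)/\omega. \tag{6}$$
Suppose $l(0)\ne0$ and take $\varrho$ small with $\varrho\,l(0)<0$. The annulus $\frac12\le r/\sqrt{-\varrho/l(0)}\le2$ is then a ring, and it is attracting if $l(0)<0$.

For an equation $\ddot\xi+\omega^2\xi+\sum_{j+k\ge2}c_{jk}\xi^j\dot\xi^k=0$, substituting $\xi=w+\bar w$ and $\dot\xi=\mathrm i\omega(w-\bar w)$ in (6) gives
$$-2l(0)=c_{21}+3\omega^2c_{03}-c_{11}\big(c_{20}/\omega^2+c_{02}\big). \tag{7}$$

**Lemma B.1.** *Let $\mathcal A$ be a ring of $E$. There is $\varepsilon_0\in(0,\min_{\mathcal A}\|E\|)$ such that the following holds for $y^+=y-s(E(y)+e)$, whenever $0<s\le\varepsilon_0$ and $\|e\|\le\varepsilon_0$. If $\mathcal A$ is attracting and $y\in\mathcal A$, then $y^+\in\mathcal A$. If $\mathcal A$ is repelling and $y\in\partial\mathcal A$, then $y^+\notin\mathcal A$.*

*Proof.* Write $\mathcal A=\{V\le0\}$, with $V$ smooth and $0$ a regular value. In the attracting case, there is $c>0$ with $\nabla V^\top E\ge c$ on $\mathcal A\cap\{V\ge-c\}$. For small $\varepsilon_0$, the step decreases $V$ on that set and changes $V$ by less than $c$ on the rest of $\mathcal A$. In the repelling case, $\nabla V^\top E<0$ on the compact set $\partial\mathcal A$, so the step increases $V$ there. ∎

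### B.3 From rings to traps

**Lemma B.2.** *Take costs as in Appendix B.1. Suppose that the planar field at $u^\circ$ has a ring $\mathcal A$ with $u^\circ+\mathcal A\times\{0\}\subset\mathcal D$. Then some cost pair with diagonal $G\succ0$ has a trap, which is stable if $\mathcal A$ is attracting. Its state cost can be $h+\frac\varepsilon2\|\cdot\|^2$ for any sufficiently small $\varepsilon\ge0$.*

*Proof.* Let $E$ be the planar field and write $u=u^\circ+(y;z)$. For small $r>0$, the set
$$\mathcal S=\{u:\ y\in\mathcal A,\ \|z\|\le r\}$$
lies in $\mathcal D$, and $\|F'(u)-E(y)\|<\varepsilon_0/2$ on it. Both properties survive adding small multiples of $\|\cdot\|^2$ to $h$ and $g$. We do so, making $G\succ0$. In particular, $F$ has no zero on $\mathcal S$.

Choose $\Lambda>r^{-1}\max_{\mathcal S}\|F''\|$ and add $\frac\Lambda2\|z\|^2$ to $g$. In terms of the field before this last addition, a RegILEQG step is, uniformly on $\mathcal S$,
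$$y^+=y-\gamma\big(F'+O(\gamma)\big),\qquad z^+=(1-\gamma\Lambda)z-\gamma\big(F''+O(\gamma)\big).$$
For small $\gamma$, we have $\|z^+\|\le r$, and Lemma B.1 applies to $y^+$. This proves the attracting case.

In the repelling case, let $O_1,O_2$ be the components of $\mathbb R^2\setminus\mathcal A$, at distance $\Delta>0$ from each other. Take $\gamma_0$ so small that each step from $\mathcal S$ moves $y$ by less than $\Delta/3$, and fix a sequence of step-sizes. Let $U_j$ be the set of starting points in $\mathcal S$ whose first iterate outside $\mathcal S$ has $y\in O_j$. The sets $U_1,U_2$ are disjoint, and both are nonempty by Lemma B.1.

They are also relatively open. Indeed, if an orbit first exits at step $k$, into $O_j$, then its $y$-component is interior to $\mathcal A$ up to step $k-2$. A nearby orbit therefore first exits at step $k-1$ or $k$, at distance less than $\Delta$ from $O_j$, and so into $O_j$.

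Since $\mathcal S$ is connected, some starting point belongs to neither set. Its orbit never exits. ∎

## C Proofs for Section 2

### C.1 Proof of Theorem 2.2

If $x$ is affine, then $F$ is affine with symmetric linear part $G+R$. So (i) implies (ii).

If $F=\nabla\Phi$, then $\Phi\circ T_\gamma=\Phi-\gamma\|F\|^2+O(\gamma^2)$ on compact subsets of $\mathcal D$. So (ii) implies (iii).

For a fixed small $\gamma$, a merit function would decrease by at least a fixed positive amount at every step inside a trap. Since it is bounded on the trap, (iii) implies (iv).

It remains to construct a trap when $x$ is not affine.

**Step 1: the Gramian varies.** Let $U$ be the nonempty open set where $\operatorname{rank}X\ge2$, and suppose that $W$ is locally constant on $U$. Then $W$ is constant on the closure of a component of $U$. Since $\operatorname{rank}W=\operatorname{rank}X$, that component is closed, so it equals $\mathbb R^n$.

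Every coordinate $\psi$ of $x$ then has $\|\nabla\psi\|^2$ constant. Differentiating this identity twice shows that $S=\nabla^2\psi$ satisfies $\dot S=-S^2$ along the flow of $\nabla\psi$. This flow is complete because $\nabla\psi$ is bounded. But the symmetric solution $S_0(I+tS_0)^{-1}$ exists for all real $t$ only if $S_0=0$. Hence $x$ is affine, a contradiction.

There are thus $u^\circ\in U$ and a coordinate, labeled $1$, with $\partial_1W(u^\circ)\ne0$. The vector $\partial_1x$ cannot vanish identically near $u^\circ$, since $\partial_1W$ would then vanish too. Moving $u^\circ$ slightly, we may assume $\partial_1x(u^\circ)\ne0$. Since $u^\circ\in U$, there is a second coordinate for which $\partial_1x$ and $\partial_2x$ are independent at $u^\circ$.

**Step 2: choice of directions.** At $u^\circ$, for $i=1,2$ and $a,b_0\in\mathbb R^d$, put
$$W_i=\partial_iW,\qquad\psi_i=a^\top\partial_ix,\qquad\zeta_i=a^\top W_ib_0,\qquad\nu_i=\psi_i\,a^\top W_ia.$$
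We claim that $a,b_0$ can be chosen so that
$$\psi_1\psi_2\ne0,\qquad\nu_1\ne0,\qquad\psi_1\zeta_2-\psi_2\zeta_1\ne0,\qquad\psi_1\zeta_1+\psi_2\zeta_2\ne0. \tag{8}$$
It suffices to show that none of these polynomials in $(a,b_0)$ vanishes identically. This is clear for the first two. If either of the others did, there would be independent vectors $c,c'$ with
$$(a^\top c)W_1a+(a^\top c')W_2a=0\quad\text{for all }a.$$
Then $W_1$ vanishes on $c'^\perp$ and $W_2$ on $c^\perp$. By symmetry, $W_1=s\,c'c'^\top$ and $W_2=s'cc^\top$ for scalars $s,s'$. The identity becomes $(a^\top c)(a^\top c')(sc'+s'c)=0$. This forces $W_1=0$, a contradiction, and proves the claim.

Take $b=tb_0$ and set $\beta_i=\psi_i(\psi_i+t\zeta_i)$. By (8), the line $t\mapsto(\beta_1,\beta_2)$ misses the origin, and $\beta_1+\beta_2$ is not constant on it. Where this sum vanishes, the two entries have opposite signs. After exchanging the labels if necessary, there is therefore an open interval of $t$ on which
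$$\beta_2>0,\qquad\beta_1+\beta_2<0.$$
Since $(\nu_1,\nu_2)\ne0$ and the line misses the origin, we can fix $t$ in this interval with
$$\nu_2\beta_1\ne2\nu_1\beta_2. \tag{9}$$

**Step 3: a limit field.** For $\Gamma_1,\Gamma_2>0$, take in (5)
$$\eta^{-1}=\|\nabla\psi(u^\circ)\|^2+\varepsilon,\qquad G=\varepsilon^{-1}\operatorname{diag}(\Gamma_1,\Gamma_2,0,\dots,0).$$
At $u=u^\circ+\varepsilon(\psi_1y_1;\psi_2y_2;0)$, the numerator in (5) is $\varepsilon\beta^\top y+O(\varepsilon^2)$ and the denominator is $\varepsilon(1-\nu^\top y)+O(\varepsilon^2)$. Each compact subset of $\{\nu^\top y<1\}$ thus corresponds to points of $\mathcal D$ for small $\varepsilon$. Uniformly on such a subset, as $\varepsilon\to0$,
$$\frac{F_i(u)}{\psi_i}\longrightarrow E_i(y)=\Gamma_iy_i+\frac{\beta^\top y}{1-\nu^\top y},\qquad i=1,2.$$
The left side is $\varepsilon$ times the planar field expressed in the coordinates $y$. By Lemma B.2, it suffices to find $\Gamma_1,\Gamma_2>0$ for which $E$ has a ring near $0$.

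**Step 4: the bifurcation.** For $\Gamma_1\ne\Gamma_2$, put $\xi=(y_2-y_1)/(\Gamma_1-\Gamma_2)$. Along $\dot y=-E(y)$, we have $y_1=\dot\xi+\Gamma_2\xi$ and $y_2=\dot\xi+\Gamma_1\xi$. The flow becomes
$$\ddot\xi+(\Gamma_1+\Gamma_2)\dot\xi+\Gamma_1\Gamma_2\xi+\frac{B_0\xi+B_1\dot\xi}{1-N_0\xi-N_1\dot\xi}=0,$$
where
$$B_0=\beta_1\Gamma_2+\beta_2\Gamma_1,\quad B_1=\beta_1+\beta_2,\quad N_0=\nu_1\Gamma_2+\nu_2\Gamma_1,\quad N_1=\nu_1+\nu_2.$$
Take $\Gamma_2>0$ small and $\Gamma_1=-B_1-\Gamma_2>0$. The linear damping vanishes. The squared frequency $\omega^2=\Gamma_1\Gamma_2+B_0$ is positive, since it tends to $-\beta_2B_1>0$ as $\Gamma_2\to0$. Formula (7) gives
$$-2l(0)=B_1N_0^2+2B_0N_0N_1+3\omega^2B_1N_1^2-(B_0N_1+B_1N_0)\Big(\frac{B_0N_0}{\omega^2}+B_1N_1\Big).$$

If $N_1=0$, this equals $B_1N_0^2\Gamma_1\Gamma_2/\omega^2$. It is nonzero because $N_0=\nu_2(\Gamma_1-\Gamma_2)\ne0$.

If $N_1\ne0$, its limit as $\Gamma_2\to0$ is $B_1^2N_1(\nu_2\beta_1-2\nu_1\beta_2)$, which is nonzero by (9).

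We can therefore fix $\Gamma_2>0$ with $l(0)\ne0$. Varying $\Gamma_1$ moves the real part $-(\Gamma_1+\Gamma_2+B_1)/2$ of the eigenvalues through zero, and Appendix B.2 provides the ring. ∎

### C.2 Proof of Theorem 2.4

Take $u^\circ,a,b$ from Assumption 2.3. At $u^\circ$, write $\psi_i=a^\top\partial_ix$ and $\zeta_i=a^\top\partial_iW\,b$. We use (5) with $b+\varepsilon b'$ in place of $b$ and with
$$\eta=\varepsilon,\qquad G=\operatorname{diag}(1,1,\varepsilon^{-3},\dots,\varepsilon^{-3}).$$
Let $S$ be the Hessian of $b'^\top x$ at $u^\circ$ in the two selected coordinates. By part 1 of the assumption, $b'$ can be chosen to make $S$ any symmetric $2\times2$ matrix.

**Step 1: expansion.** Let $u=u^\circ+(\varepsilon y;z)$, with $y$ bounded and $\|z\|\le\varepsilon^3$. The planar Hessian of $b^\top x$ is $-I$, which cancels the first block of $G$. Taylor expansion of (5) gives
$$F'=\varepsilon^2E(y)+O(\varepsilon^3),\qquad F''=\varepsilon^{-3}z+O(\varepsilon),\qquad R=O(\varepsilon), \tag{10}$$
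where
$$E_i(y)=(Sy)_i+\psi_i\sum_{j=1}^2(\psi_j+\zeta_j)y_j+\partial_iC(y).$$
Adding $\frac{\varepsilon^3}2\|\cdot\|^2$ to $h$ makes $H\succ0$ and preserves (10). The risk level is $O(\varepsilon)$.

**Step 2: an attracting ring.** With $w=y_1+\mathrm iy_2$, the flow $\dot y=-E(y)$ reads
$$\dot w=(\varrho+\mathrm i\omega)w+s\bar w+Pw^2+2\bar Pw\bar w+Q\bar w^2.$$
Here $\omega=(\psi_1\zeta_2-\psi_2\zeta_1)/2$ is nonzero by part 2 of the assumption. The parameters $\varrho\in\mathbb R$ and $s\in\mathbb C$ can be set freely through $S$.

For small $k\in\mathbb C$, take $s=-2\mathrm i\omega k/(1+|k|^2)$ and substitute $w=\xi+k\bar\xi$. At $\varrho=0$, using $\xi=(w-k\bar w)/(1-|k|^2)$, we obtain
$$\dot\xi=\mathrm i\Omega\xi+A\xi^2+B\xi\bar\xi+A'\bar\xi^2,\qquad\Omega=\omega\,\frac{1-|k|^2}{1+|k|^2},$$
with
$$A=P+2\bar P\bar k-\bar Qk+O(|k|^2),\qquad B=2\bar P+2Q\bar k+O(|k|^2).$$
Formula (6) yields
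$$l(0)=-\frac4\omega\operatorname{Im}\big((PQ+\bar P^2)\bar k\big)+O(|k|^2).$$
By part 3 of the assumption, some small $k$ makes this negative. A small $\varrho>0$ then gives an attracting ring $\mathcal A$ of $E$. This fixes $b'$ independently of $\varepsilon$.

**Step 3: invariance for all step-sizes.** Let
$$\mathcal S=\{u^\circ+(\varepsilon y;z):\ y\in\mathcal A,\ \|z\|\le\varepsilon^3\}.$$
For small $\varepsilon$, this set lies in $\mathcal D$, and by (10) it contains no zero of $F$.

Put $J=G+\gamma^{-1}I\succeq I$ and $v=(J+R)^{-1}F$. All estimates below are uniform in $u\in\mathcal S$, $\alpha$ and $\gamma$. From (10), $J^{-1}F=O(\varepsilon^2)$, so
$$v=(I+J^{-1}R)^{-1}J^{-1}F=O(\varepsilon^2),\qquad Jv=F-Rv=F+O(\varepsilon^3).$$
The step $u^+=u-\alpha v$ therefore satisfies
$$y^+=y-\frac{\alpha\varepsilon}{1+\gamma^{-1}}\big(E(y)+O(\varepsilon)\big),\qquad z^+=(1-t)z+t\,O(\varepsilon^4),$$
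where $t=\alpha/(1+\varepsilon^3\gamma^{-1})\in(0,1]$. For small $\varepsilon$, Lemma B.1 gives $y^+\in\mathcal A$, and $\|z^+\|\le\varepsilon^3$. Hence $\mathcal S$ is a total trap. ∎

### C.3 Proof of Proposition 2.5

Fix $u^\circ$ and two coordinates. Part 1 of Assumption 2.3 says that a Gram determinant is nonzero. After multiplication by powers of this determinant, parts 2 and 3 also say that certain polynomials in the derivatives of $x$ of order at most three are nonzero. This proves openness.

The three conditions are invariant under multiplication of $x$ by a nonzero scalar. Hence, if a map $\xi$ satisfies them, so does $x+t\xi$ for large $t$. Being polynomial in $t$, they then hold for all but finitely many $t$. For density, it suffices to find such a $\xi$ that is locally a function of $(x_{\tau-1},u_{\tau-1})$, since we can add $t\xi$, times a cutoff, to $\phi_{\tau-1}$.

If $p\ge2$, let $y_1,y_2$ be the deviations from $u^\circ$ of two entries of $u_{\tau-1}$, and put $s=y_1$.

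If $p=1$, let $y_1,y_2$ be the deviations of $u_{\tau-2}$ and $u_{\tau-1}$. A small compactly supported perturbation of $\phi_{\tau-2}$ ensures $\partial x_{\tau-1}/\partial u_{\tau-2}\ne0$ at $u^\circ$. There is then a smooth function $s$ of $x_{\tau-1}$ that equals $y_1$ on the selected plane near $u^\circ$.

In both cases, $s$ is independent of $y_2$ as a function of the command. Take
$$\xi=\big(s+s^2/2+s^3;\ s+sy_2;\ y_2^2/2;\ 0;\dots;0\big).$$
Its three planar second derivatives at $u^\circ$ are $e_1,e_2,e_3$, so $b=-e_1-e_3$ and $a=e_1+e_2$. In the notation of Appendix C.2, $\psi_1=2$ and $\psi_2=0$. Along the line $y_1=0$, we have $a^\top Wb=-(2+y_2)\|\nabla s(u^\circ)\|^2$, so $\zeta_2\ne0$ and part 2 holds. Finally, $C=-y_1^3$ gives $P=Q=3/4$, so part 3 holds. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 3.1

**Step 1: the base trajectory.** If every $\partial_{ii}f$ vanished identically, $f$ would be a Lipschitz polynomial, hence affine. So there are $i$ and $b_0$ such that $\chi=b_0^\top f$ satisfies $\partial_{ii}\chi<0$ at some point. Since $\partial_i\chi$ is bounded, $\partial_{ii}\chi$ takes larger values on both half-lines from that point in the directions $\pm e_i$.

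Minimizing between two such points gives $q^\circ$ and $r_-<0<r_+$ with the following property. On $[r_-,r_+]$, the function $s\mapsto\partial_{ii}\chi(q^\circ+\delta^2se_i)$ has a negative minimum, attained at $0$ and at neither endpoint. Put $a=\nabla^2\chi(q^\circ)e_i$, so that $a_i<0$.

With $\lambda=1-\delta\mu\in[0,1]$, system (3) gives
$$q_{t+2}=(1+\lambda)q_{t+1}-\lambda q_t+\delta^2\big(f(q_t)+u_t\big).$$
Choose $u^\circ$ so that $q_2=\dots=q_{\tau-1}=q^\circ$. Let $Z_t=\nabla q_t(u^\circ)$ and $D=\lambda I-\delta^2\nabla f(q^\circ)$. Then $\|D\|<1+\lambda$, $Z_0=Z_1=0$, and
$$Z_{t+2}=(1+\lambda)Z_{t+1}-Z_tD+\delta^2\nabla u_t.$$
The block of $Z_t$ associated with $u_s$ is a polynomial in $D$ that depends only on $t-s$. It follows that $\|Z_{\tau-2}Da\|\le\|D\|\,\|Z_{\tau-1}a\|$. Moreover, $q_{\tau-1}$ does not depend on $u_{\tau-2}$, and $\|Z_{\tau-1}a\|\ge\delta^2\|a\|$. Therefore
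$$\langle Z_\tau a,Z_{\tau-1}a\rangle\ge(1+\lambda-\|D\|)\,\|Z_{\tau-1}a\|^2>0. \tag{11}$$

**Step 2: the planar field.** Let $y_1,y_2$ be the deviations of the $i$th entries of $u_{\tau-3}$ and $u_{\tau-2}$. Use (5) with $\psi=a^\top q_\tau$ and $\varphi=Mb_0^\top v_\tau$, where $M>0$.

On the selected plane, $q_0,\dots,q_{\tau-2}$ are fixed. Hence $\nabla q_{\tau-1}$ and $\nabla q_\tau$ are constant there, and $q_{\tau-1}=q^\circ+\delta^2y_1e_i$. Since
$$v_\tau=\lambda(q_\tau-q_{\tau-1})/\delta+\delta f(q_{\tau-1})+\delta u_{\tau-1},$$
we have on this plane
$$\nabla\psi=Z_\tau a,\qquad\nabla\varphi=\text{const}+M\delta\,Z_{\tau-1}\nabla\chi(q^\circ+\delta^2y_1e_i).$$
The two selected entries of $\nabla\psi$ are $\psi_1=\delta^2(1+\lambda)a_i<0$ and $\psi_2=\delta^2a_i<0$. Also $m-m(u^\circ)=k(y_1)+\psi_2y_2$, where $k(0)=0$ and
$$k'(0)=\psi_1+M\delta^3\langle Z_\tau a,Z_{\tau-1}a\rangle.$$
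By (11), we can fix $M$ so large that $\psi_1k'(0)+\psi_2^2<0$.

Take $\eta^{-1}=\|Z_\tau a\|^2+\varepsilon^{-1}$ and $G=\operatorname{diag}(\varepsilon^2-M\delta^5a_i,0,\dots,0)$. The whole plane lies in $\mathcal D$, and the planar field is
$$E_1=j(y_1)+\varepsilon^2y_1+\varepsilon\psi_1\big(k(y_1)+\psi_2y_2\big),\qquad E_2=\varepsilon\psi_2\big(k(y_1)+\psi_2y_2\big),$$
where
$$j(y)=M\delta^5\int_0^y\big(\partial_{ii}\chi(q^\circ+\delta^2se_i)-a_i\big)\,ds.$$
By Step 1, $j$ is nondecreasing on $[r_-,r_+]$, with $j'(0)=0$ and $j(r_-)<0<j(r_+)$.

**Step 3: the ring.** Consider the rectangle
$$r_-\le y_1\le r_+,\qquad|\psi_2y_2|\le1+\max_{[r_-,r_+]}|k|.$$
On its horizontal sides, $y_2E_2>0$. For small $\varepsilon$, $y_1E_1>0$ on its vertical sides. A zero of $E$ in the rectangle satisfies $j(y_1)+\varepsilon^2y_1=0$ and $k(y_1)+\psi_2y_2=0$, so it is the origin.

At the origin, the Jacobian of $E$ has determinant $\varepsilon^3\psi_2^2>0$. Its trace $\varepsilon^2+\varepsilon(\psi_1k'(0)+\psi_2^2)$ is negative for small $\varepsilon$. The origin is therefore a hyperbolic source of $-E$, and $-E$ points strictly out of some small ellipse around it. Removing the interior of this ellipse and rounding the corners of the rectangle gives an attracting ring.

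Lemma B.2 now gives a stable trap with $\|H\|=O(\varepsilon)$. Since $x$ is Lipschitz, $\mathcal D=\mathbb R^n$ for small $\varepsilon$. ∎

**A strongly convex instance.** For the pendulum with $\tau=3$, apply Lemma B.2 without changing $h$. Here $a$ is the global minimum of the sinusoid $\chi''$. The position $q_3$ is affine in $u$, and $v_3$ is affine apart from the bounded term $\delta f(q_2)$. Hence $f_\theta$ is finite, and $\nabla^2(h\circ x)\succeq M\delta^5a\,e_1e_1^\top$ everywhere.

The final diagonal matrix $G\succ0$ has $G_{11}>-M\delta^5a$. So $u\mapsto h(x(u+w))+g(u)$ is strongly convex, uniformly in $w$. By Hölder's inequality, $f_\theta$ is strongly convex as well.

### D.2 Proof of Proposition 3.2

Let $r=|u|$, $\beta(r)=(3+r^2)e^{-r^2}$ and $M=I-\kappa K$. Since $h(x(u))=\frac12(r^2+4)e^{-r^2}$, we have
$$F(u)=u-\beta(r)M^{-1}u.$$
A nonzero root of $F$ would be an eigenvector of $K=XX^\top$. However, differentiating (4) in the orthogonal directions $u$ and $\mathrm iu$ gives
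$$\langle Ku,\mathrm iu\rangle=\langle X^\top u,X^\top(\mathrm iu)\rangle=r^4e^{-r^2}\ne0.$$
So the origin is the only zero of $F$.

The step (2) multiplies $u$ by a symmetric matrix that is a function of $K$. To an eigenvalue $k\ge0$ of $K$, with $m=1-\kappa k\in[1-\kappa\ell^2,1]$, corresponds the eigenvalue
$$1+t\Big(\frac{\beta(r)}m-1\Big),\qquad t=\frac{\alpha m}{(1+\gamma^{-1})m+k}\in(0,1].$$
This number lies between $1$ and $\beta(r)/m$. Consequently,
$$\min\{1,\beta(r)\}\,|u|\ \le\ |u^+|\ \le\ \max\Big\{1,\frac{\beta(r)}{1-\kappa\ell^2}\Big\}\,|u|.$$

The function $\beta$ decreases from $3$ to $0$. The norm thus grows by a bounded factor at each step and cannot grow when it is large. So $|u^{(k)}|\le r_{\max}$ for some $r_{\max}$ and all $k$.

Since $\beta(1)=4/e>1$, the norm cannot decrease when it is at most $1$. When it exceeds $1$, the next norm is at least $\min\{1,\beta(r_{\max})\}$. Hence
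$$\min\{|u^{(0)}|,\,1,\,\beta(r_{\max})\}\le|u^{(k)}|\le r_{\max}\quad\text{for all }k.$$
The continuous field $F$ has no zero on this compact annulus, which proves the claim. ∎
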